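# Learning Linear Dynamics through a Steerable Camera: The Critical Frame Area is 27π/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plevrakis (2021) showed that a stable linear dynamical system can be learned from censored observations at nearly the uncensored rate, however slowly it mixes. That result assumes that a constant fraction of the states is seen, and its motivating example is a camera that moves its frame to follow the state. We ask how large the frame has to be.

We let the learner aim a bounded frame of volume $V$, and we determine the minimax squared error after $T$ steps. Once $T\ge\mathrm{poly}(\tau)$, where $\tau$ is the mixing time, the error is $\tau^{\kappa+o(1)}/T$. On the line $\kappa=0$, and in dimension $d\ge3$ we have $\kappa=d/2$, for every frame. In the plane there is a phase transition, which does not depend on the shape of the frame. For $V>27\pi/4$, an efficient algorithm attains the uncensored rate $O(1/T)$. For $V<27\pi/4$, every learner loses a power of $\tau$, and we compute this power. The main step is to find the exact exponent with which a planar random walk can escape a sequence of inspected sets of area $V$.

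## 1 Introduction

Consider a linear dynamical system (LDS)
$$x_{t+1}=A_*x_t+w_t,\qquad w_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I),$$
whose state $x_t\in\mathbb R^d$ is recorded only when it lies in an *observable set* $\mathcal S_t$. Plevrakis (2021) gave an efficient algorithm that estimates $A_*$ from one such trajectory. Besides stability, it needs two conditions:

- **Constant fraction:** a constant fraction of all states is seen.
- **Survival:** after almost every sighting, the next state is seen with constant probability.

The sets may be chosen adaptively, so that a camera can follow its target. Whether a camera is able to meet the two conditions is a separate matter. Survival is easy to arrange if $A_*$ is roughly known, by aiming at $A_*x_t$. But a bounded frame eventually loses the state, and the longer the state stays lost, the harder it is to find. A slowly mixing system has a large region in which to hide. This leads to our question:

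> *How large must the frame of a steerable camera be, for learning to be as easy as without censoring?*

**Learning without mixing.** The benchmark is the uncensored problem. There, least squares has squared error $\widetilde O(1/T)$ in the Gramian norm, in fixed dimension, and the mixing time affects only the burn-in (Simchowitz et al., 2018). The bound of Plevrakis (2021) has the same feature, as long as the observed fraction does not shrink with the mixing time.

**Why the plane is special.** After $n$ unseen steps, a slow system is spread over a volume of order $n^{d/2}$. One look then finds it with probability of order $V/n^{d/2}$. For $d=2$ these probabilities form a harmonic series. This suggests that the time to recover the state has a power-law tail, whose exponent depends on $V$. The question becomes whether that exponent exceeds one.

### Our Contributions

**A sharp threshold.** We determine the minimax error in every fixed dimension, up to a factor $\tau^{o(1)}$ (Theorem 1). In the plane, the mixing time disappears from the rate when $V>27\pi/4$, and enters polynomially when $V<27\pi/4$. The same threshold decides whether the constant-fraction condition can be enforced.

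**Our algorithm.** The learner searches for a lost state at random, following a self-similar profile that solves an extremal eigenvalue problem. It needs only the volume of the frame and a bound on its radius. It uses no membership oracle, and we make no assumption on how often the state is seen.

**Technical contributions and insights.** Two facts give the matching lower bound. First, no systematic sweep of the plane improves on the exponent of random search (Lemma 5.1). Second, for a suitable family of systems, the Fisher information of the whole record is controlled by the number of sightings (Lemma 7.2). The record includes the isolated sightings and the misses. So in the worst case, these cannot make up for a small observed fraction.

### 1.1 Further Related Work

**Censored and missing data.** Efficient estimation under truncation was developed by Daskalakis et al. (2018, 2019). Unknown truncation sets are treated by Lee et al. (2024) and Kouridakis et al. (2026). These works concern independent samples. Autoregressions with missing observations are studied by Jalali and Willett (2018), Dalle and De Castro (2021), and Ruwanpathirana et al. (2026). We know of no earlier minimax result for an LDS whose observable set is steered by the learner.

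**Search and moving traps.** Search for a moving target is a classical topic (Hellman, 1971; Brown, 1980), usually with finely divisible effort. Drewitz et al. (2010) and Peres and Sousi (2011) prove comparison principles under which standing still minimizes encounters. We need the opposite extreme, the most effective motion of a trap. To our knowledge, Theorem 2 and the constant $27\pi/4$ are new.

**Borrowed tools.** When a ground-state energy is maximized over potentials of given integral, the optimal ground state is flat on the support of the potential. We take this idea from the literature on extremal eigenvalues (e.g., Ashbaugh and Harrell, 1987). We also use a change of measure in the style of Donsker and Varadhan (1975), and the weights of Horvitz and Thompson (1952).

## 2 Notation

We write $|S|$ for the Lebesgue measure of $S\subseteq\mathbb R^d$, $B(r)$ for the centered closed ball of radius $r$, and $\gamma$ for the standard Gaussian density. For a matrix $M$ and $\Sigma\succ0$, let $\|M\|_\Sigma=\|M\Sigma^{1/2}\|_F$.

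For $\tau\ge2$, let $\rho=\sqrt{1-1/\tau}$, $\mathcal A_\tau=\{A:\|A\|_2\le\rho\}$, and $\bar n=\min(n,\tau)$. The Gramians are $\Gamma_n(A)=\sum_{s=0}^{n-1}A^s(A^s)^\top$ and $\Gamma(A)=\Gamma_\infty(A)$. For $A\in\mathcal A_\tau$ and $n\ge1$,
$$I\preceq\Gamma_n\preceq\bar nI,\qquad\text{and}\qquad \Gamma_n\succeq\Gamma/2\ \text{ if } n\ge\tau. \tag{1}$$
The second claim holds because $A\Gamma A^\top=\Gamma-I\preceq\rho^2\Gamma$, which gives $\Gamma-\Gamma_n\preceq\rho^{2n}\Gamma$.

Let $\mathcal L=-\frac12(\Delta-z\cdot\nabla)$ be the Ornstein–Uhlenbeck operator on $L^2(\gamma)$. Its quadratic form is $\mathcal E(\psi)=\frac12\int\|\nabla\psi\|^2\gamma$. Operator inequalities are meant in the sense of forms. We use the Gibbs inequality: for probability measures $P,Q$ and $\Phi\ge0$,
$$-\log\mathbb E_Pe^{-\Phi}\le\mathbb E_Q\Phi+\mathrm{KL}(Q\,\|\,P). \tag{2}$$

The positive constants $c,C$ may change from line to line. They depend only on $d$ and the frame parameters $V,D$ defined below. A subscript $\varepsilon$ marks further dependence on $\varepsilon$.

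## 3 Steerable Censoring: Model, and Main Theorem

The system starts at $x_0=0$ and runs for $T$ steps.

**Assumption 1.** $A_*\in\mathcal A_\tau$, for a known $\tau\ge2$, which we call the mixing time.

**Assumption 2.** The *frame* is a Borel set $K\subseteq B(D)$ with $|K|=V>0$, where $V$ and $D$ are known. At each time $t$, the learner picks a center $c_t$, using past observations and private randomness. It sees $x_t$ if and only if $x_t\in\mathcal S_t=c_t+K$.

Let $N_{\rm obs}$ be the number of states seen, and let $\Gamma=\Gamma(A_*)$. In the plane, define the *search exponent*
$$\lambda(V)=\inf\Big\{\mathcal E(\psi)+V\|\psi^2\gamma\|_\infty:\ \psi\in H^1(\gamma),\ \int_{\mathbb R^2}\psi^2\gamma=1\Big\}. \tag{3}$$
Lemma 4.1 solves this problem. It shows that $\lambda$ is continuous and strictly increasing, with $\lambda(0)=0$ and $\lambda(27\pi/4)=1$. Set
$$\kappa=\begin{cases}0,&d=1,\\ \max\{0,\,1-\lambda(V)\},&d=2,\\ d/2,&d\ge3.\end{cases}$$
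Let $g=\tau^\kappa$, except that $g=\log\tau$ when $d=2$ and $V=27\pi/4$.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold whenever $T\ge C\tau^C$.*

*(a) With probability at least 99%, Algorithm 2 sees at least $cT/g$ states and outputs $\widehat A$ with*
$$\|\widehat A-A_*\|_\Gamma^2\le C\,\frac gT.$$

*(b) Fix $\varepsilon>0$. For every learner there is a symmetric $A_*\in\mathcal A_\tau$ such that, with probability at least $1/4$,*
$$\|\widehat A-A_*\|_\Gamma^2\ge c_\varepsilon\,\frac{\max\{1,\tau^{\kappa-\varepsilon}\}}T.$$
*Moreover, if $A_*/\rho$ is orthogonal, then every learner has $\mathbb E N_{\rm obs}\le C_\varepsilon\tau^{-\kappa+\varepsilon}T$.*

**Example 3.1.** Take $d=2$, $A_*=\rho I$, and a disc-shaped frame. The critical radius is $3\sqrt3/2\approx2.598$. A disc of radius $2.5$, aimed at $A_*x_t$, catches $x_{t+1}$ with probability above 95%. Nevertheless, a camera with this frame sees a vanishing fraction of the states as $\tau\to\infty$, even if it knows $A_*$. With radius $2.6$, a camera that does not know $A_*$ sees a constant fraction.

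**Remark 3.1.** By (1), our loss is within a factor of two of the squared $\Gamma_T$-norm used by Plevrakis (2021). Unlike that paper, we treat the dimension as fixed, and our burn-in is polynomial rather than nearly linear in $\tau$.

We first isolate the search problem behind Theorem 1. Sections 6 and 7 then prove the theorem.

## 4 Searching for a Lost State

Let $(X_t)$ be standard planar Brownian motion from the origin. Define
$$p_n(V)=\inf\ \mathbb P[X_j\notin S_j\text{ for }j=1,\dots,n],$$
where the infimum is over all Borel sets with $|S_j|\le V$.

**Theorem 2.** *For all $V,\varepsilon>0$ and $n\ge1$,*
$$c_\varepsilon n^{-\lambda(V)-\varepsilon}\le p_n(V)\le Cn^{-\lambda(V)}.$$
*The upper bound can be achieved with translates of any given bounded set of area $V$.*

### 4.1 Existing Techniques and their Limitations

With divisible effort and exponential detection, a target escapes with probability $\mathbb Ee^{-\Phi}$, where $\Phi$ is the effort spent along its path. Inequality (2) bounds this from below in terms of the expected effort. Our sets are *hard* traps: $\Phi$ is infinite on any path that meets one. This makes a real difference, since disjoint sets can find a motionless target with certainty. We must rule out a similar gain against a diffusing target.

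The upper bound has its own difficulty. For Theorem 1, the search has to work for all contractions, including non-normal ones, with no loss in the exponent.

### 4.2 The Optimal Profile

**Lemma 4.1.** *The function $\lambda$ is a continuous increasing bijection of $[0,\infty)$, and $\lambda(27\pi/4)=1$. For each $V>0$ there is a bounded, compactly supported, radially nonincreasing $k\ge0$ on $\mathbb R^2$ with $\int k=V$ and $\mathcal L+k\succeq\lambda(V)$.*

*Proof.* Write $s=\|z\|^2/2$. On functions of $s$, we have $-\mathcal Lu=su''+(1-s)u'$. Fix $\ell>0$, and let $u(s)=U(-\ell,1,s)$ be Tricomi's function (DLMF, Chapter 13). It solves $su''+(1-s)u'+\ell u=0$ on $(0,\infty)$, with $u\sim s^\ell$ and $u'\sim\ell s^{\ell-1}$ at infinity. Integrating the equation gives
$$se^{-s}u'(s)=\ell\int_s^\infty e^{-t}u(t)\,dt.$$
If $u$ were positive everywhere, then $u'(s)$ would be at least a positive multiple of $1/s$ near zero. This would force $u\to-\infty$ there, a contradiction. So $u$ has a largest zero $s_1>0$.

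The function $f=e^{-s/2}u$ is positive on $(s_1,\infty)$ and vanishes at both ends. Let $s_0$ maximize it on this interval. We have $sf''+f'=-(\ell+\frac12-\frac s4)f$, and hence $\ell+\frac12-\frac{s_0}4\ge0$. Define
$$k(z)=\Big(\ell+\frac12-\frac s4\Big)\mathbf 1\{s\le s_0\},\qquad \psi(z)\propto e^{s/2}f(\max\{s,s_0\}),$$
with $\int\psi^2\gamma=1$. Then $\psi$ is positive, $C^1$, piecewise smooth, and in $H^1(\gamma)$. Substitution shows that $(\mathcal L+k)\psi=\ell\psi$ on both pieces. Integrating by parts, for $\varphi\in C_c^\infty$,
$$\mathcal E(\varphi)+\int(k-\ell)\varphi^2\gamma=\frac12\int\|\nabla(\varphi/\psi)\|^2\psi^2\gamma\ge0.$$
By density, $\mathcal L+k\succeq\ell$. Now let
$$V_\ell=\int k=2\pi\Big[\Big(\ell+\frac12\Big)s_0-\frac{s_0^2}8\Big]. \tag{4}$$
Every normalized $\varphi$ satisfies
$$\mathcal E(\varphi)+V_\ell\|\varphi^2\gamma\|_\infty\ \ge\ \mathcal E(\varphi)+\int k\varphi^2\gamma\ \ge\ \ell.$$
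Both inequalities are tight for $\varphi=\psi$, because $\psi^2\gamma$ equals its maximum throughout the support of $k$. Thus $\lambda(V_\ell)=\ell$.

By (3), $\lambda$ is concave and nondecreasing, with $0\le\lambda(V)\le V/(2\pi)$. We have just shown that it takes every positive value. It is therefore a continuous increasing bijection, and every $V>0$ is some $V_\ell$.

For $\ell=1$ we have $u=s-1$ and $s_0=3$. So (4) gives $V_1=2\pi(\frac92-\frac98)=27\pi/4$. ∎

### 4.3 Randomized Search with Thinning

In this subsection we also allow $\tau=\infty$. For $d=2$, take $k$ from Lemma 4.1 and $\ell=\lambda(V)$. For $d\ne2$, take $\ell=2$ and $k(z)=\max\{0,\,2+d/4-\|z\|^2/8\}$. The identity
$$\mathcal E(\varphi)=\frac12\int\|\nabla(\varphi\sqrt\gamma)\|^2+\int\Big(\frac{\|z\|^2}8-\frac d4\Big)\varphi^2\gamma$$
shows that $\mathcal L+k\succeq\ell$ in this case too. Define
$$k_n(\zeta)=\sup_{y\in B(D)}k\Big(\frac{\zeta+y}{\sqrt{\bar n}}\Big),\qquad q_n=\frac{k_n}{\int k_n},\qquad h_n=\begin{cases}(\sqrt{\bar n}+C_0)^{-2},&d\le2,\\ \bar n^{-d/2}/C_0,&d\ge3.\end{cases}$$
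A superlevel ball of $k$ with radius $r$ corresponds to one of $k_n$ with radius $r\sqrt{\bar n}+D$. Hence $\int k_n\le\bar n^{d/2}\int k+C\bar n^{(d-1)/2}$. We can therefore fix $C_0$ so that, for all $n$,
$$h_n\int k_n\le V,\qquad h_n\le\frac1{\bar n+1},\qquad h_n\|k\|_\infty\le\frac12. \tag{5}$$

> **Algorithm 1: Search$(A,a,n_0)$, started at time $t$.**
>
> Write $z_n=\Gamma_n(A)^{-1/2}(x_{t+n}-A^na)$. For $n=n_0+1,n_0+2,\dots$:
> 1. Draw $\zeta\sim q_n$ and aim at $c_{t+n}=A^na+\zeta$.
> 2. If $x_{t+n}$ is seen, stop with probability $h_nk(z_n)/(Vq_n(\zeta))$.

Here $A\in\mathcal A_\tau$ and $n_0\ge1$. When the state is seen, (1) gives $k(z_n)\le k_n(\zeta)$. So by (5), the stopping probability is at most one.

Let $\nu$ be the value of $n$ at which the search stops, and reset $h_n=0$ for $n\le n_0$. The offsets $\zeta$ for which a given state is seen form a set of volume $V$. So, given the trajectory and $\nu\ge n$, the search stops at step $n$ with probability exactly $h_nk(z_n)$. In particular,
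$$\mathbb P[\nu>n]=\mathbb E\prod_{j\le n}\big(1-h_jk(z_j)\big). \tag{6}$$
The shape of the frame has dropped out.

Call the search *matched* if $A$ is the system matrix and $a=x_t$. In that case $(\nu,z_\nu)$ is independent of the history up to time $t$.

**Lemma 4.2.** *A matched search satisfies $\mathbb P[\nu>n]\le\prod_{j\le n}(1+\ell h_j)^{-1}$.*

**Lemma 4.3.** *In a matched search, conditionally on $\nu=n$, the vector $z_n$ has a symmetric law, norm at most $C$, and covariance at least $cI$. The constants do not depend on $A,\tau,n,n_0$.*

We prove Lemma 4.2 in the next section, and Lemma 4.3 in Appendix A.

## 5 Proof of Theorem 2

### The Upper Bound

*Proof of Lemma 4.2.* Each $z_j$ is standard Gaussian, and
$$z_{j+1}=B_jz_j+\Gamma_{j+1}^{-1/2}w_{t+j},\qquad B_j=\Gamma_{j+1}^{-1/2}A\Gamma_j^{1/2}.$$
Since $B_jB_j^\top=I-\Gamma_{j+1}^{-1}$, (1) and (5) give
$$\|B_j\|_2^2\le\exp\big(-1/\overline{j+1}\,\big)\le e^{-(h_j+h_{j+1})/2}. \tag{7}$$

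For $\|B\|_2\le1$, let $P_B\varphi(z)=\mathbb E\,\varphi\big(Bz+(I-BB^\top)^{1/2}\xi\big)$, with $\xi\sim\gamma$. This Markov operator preserves $\gamma$, so it is a contraction on $L^2(\gamma)$. Also $P_BP_{B'}=P_{B'B}$, and Mehler's formula says that $e^{-s\mathcal L}=P_{e^{-s/2}I}$. Let $R_j=e^{-h_j\mathcal L/2}$. By (7), we can factor
$$P_{B_j}=R_jP_{B_j'}R_{j+1},\qquad B_j'=e^{(h_j+h_{j+1})/4}B_j,\qquad\|B_j'\|_2\le1.$$
Let $M_j$ be multiplication by $1-h_jk$. As $R_j$ is self-adjoint and fixes constants, (6) becomes
$$\mathbb P[\nu>n]=\big\langle1,\ (R_1M_1R_1)P_{B_1'}(R_2M_2R_2)\cdots P_{B_{n-1}'}(R_nM_nR_n)\,1\big\rangle.$$
Using $k\ge0$ and $\mathcal L+k\succeq\ell$,
$$0\preceq(1+\ell h_j)M_j\preceq1+h_j(\ell-k)\preceq1+h_j\mathcal L.$$
Since $(1+x)e^{-x}\le1$ for $x\ge0$, we get $\|R_jM_jR_j\|\le(1+\ell h_j)^{-1}$. Multiplying these bounds proves the lemma. ∎

Take $d\le2$ and $n_0=1$. For $j\le\tau$ we have $\log(1+\ell h_j)\ge\ell/j-Cj^{-3/2}$, and so
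$$\mathbb P[\nu>n]\le Cn^{-\ell}\qquad(1\le n\le\tau). \tag{8}$$
Apply this with $d=2$, $A=I$ and $\tau=\infty$. The offsets can be drawn in advance, independently of the walk, and the search cannot stop without a sighting. So some realization of the offsets gives the upper bound in Theorem 2.

### Hard Traps Cost No More than Soft Ones

Let $S=(S_1,\dots,S_m)$ be Borel subsets of the plane, each of area at most $V$. Define the cost of avoiding them with a Brownian bridge:
$$F_S(x,y)=-\log\mathbb P\big[X_{j-1/2}\notin S_j\text{ for }j=1,\dots,m\ \big|\ X_0=x,\ X_m=y\big].$$
The worst integrated cost per step is
$$a_m=\frac1m\,\sup_{S,\ v\in\mathbb R^2}\int F_S(x,x+v)\,dx.$$

**Lemma 5.1.** $\inf_m a_m\le V$.

The idea is as follows. Where the cost is small, it is close to the hitting probability, whose integral is at most $V$ per step. Where the cost is large, the bridge gains by occasionally making a detour. This gain cannot be repeated at every scale.

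*Proof.* For $m=1$, the inspected point is Gaussian with covariance $I/4$. So the hitting probability $p(x)$ is at most $1-e^{-2V/\pi}$, and $F_S\le Cp$. Since $\int p\le V$, we get $a:=\inf_m a_m<\infty$.

Fix $\eta,s\in(0,1)$, $\sigma>0$, an integer $J\ge3$, and $m$ with $a_m<\infty$. Take any $v$ and any sequence $S$ of length $Jm$, and write $F(x)=F_S(x,x+v)$.

For the bridge from $x$ to $x+v$, let $\xi_i=X_{im}-x$, so that $\xi_0=0$ and $\xi_J=v$. The law $P$ of $(\xi_1,\dots,\xi_{J-1})$ does not depend on $x$. Let $F_i$ be the cost of the $i$-th group of $m$ sets. By the Markov property,
$$F(x)=-\log\mathbb E_Pe^{-\Phi(x,\xi)},\qquad\Phi(x,\xi)=\sum_{i=1}^JF_i(x+\xi_{i-1},x+\xi_i).$$

**The detour.** Let $\widetilde P$ be the law obtained by adding one independent vector $y\sim\mathcal N(0,\sigma^2mI)$ to all of $\xi_1,\dots,\xi_{J-1}$. Put $f(x)=\mathbb E_P\Phi(x,\xi)$ and $\tilde f(x)=\mathbb E_{\widetilde P}\Phi(x,\xi)$.

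For fixed $\xi$, each term of $\Phi$ has integral at most $ma_m$ in $x$. Hence $\int f\le Jma_m$. In a term with $2\le i\le J-1$, adding $y$ is the same as translating $x$. The density of $y$ is at most $1/(\sigma^2m)$, so the average of such a term over $y$ is at most $a_m/\sigma^2$, for every $x$. This is the step that uses the dimension. Adding the two end terms, for every Borel set $E$,
$$\int_E\tilde f\le2ma_m+|E|\,Ja_m/\sigma^2. \tag{9}$$

**Rare detours are cheap.** Let $\delta(s)=\mathrm{KL}\big((1-s)P+s\widetilde P\,\|\,P\big)$. After centering and dividing by $\sqrt m$, the laws $P$ and $\widetilde P$ are nondegenerate Gaussians that depend only on $J$ and $\sigma$. So $\delta$ does not depend on $m$, $v$ or $S$.

With $\phi(u)=u\log u-u+1$ and $r=d\widetilde P/dP$,
$$\delta(s)/s=\mathbb E_P\big[\phi(1+s(r-1))/s\big].$$
The integrand is nonnegative and tends to zero as $s\to0$. By convexity it is at most $\phi(r)$, whose expectation is $\mathrm{KL}(\widetilde P\|P)<\infty$. Thus $\delta(s)/s\to0$.

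**Combining the bounds.** Inequality (2) gives both $F\le f$ and $F\le(1-s)f+s\tilde f+\delta(s)$. Let $E=\{F>\eta\}$, so that $|E|\le Jma_m/\eta$. On $E$ we use
$$(1+s)F\le f+s\tilde f+\delta(s).$$
Outside $E$ we have $F\le(1+\eta)(1-e^{-F})$, and we use
$$(1+s)F\le f+s(1+\eta)(1-e^{-F}).$$
A union bound over the $Jm$ sets gives $\int(1-e^{-F})\le JmV$. Integrate the two inequalities, apply (9), divide by $Jm$, and take the supremum over $S$ and $v$. We obtain
$$(1+s)a\le(1+s)a_{Jm}\le a_m+s\Big[(1+\eta)V+\frac{2a_m}J+\frac{Ja_m^2}{\eta\sigma^2}\Big]+\frac{\delta(s)a_m}\eta.$$
Take the infimum over $m$, subtract $a$, and divide by $s$:
$$a\le(1+\eta)V+\frac{2a}J+\frac{Ja^2}{\eta\sigma^2}+\frac{\delta(s)}s\cdot\frac a\eta.$$
Now let $s\to0$, $\sigma\to\infty$, $J\to\infty$ and $\eta\to0$, in this order. ∎

### The Lower Bound

Fix $\varepsilon\in(0,1)$, and choose $m$ with $a_m\le V+\varepsilon$. Choose a normalized, smooth, positive $\psi$ that is constant outside a compact set and satisfies
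$$\mathcal E(\psi)+VH\le\lambda(V)+\varepsilon,\qquad H=\|\psi^2\gamma\|_\infty.$$
To get one, cap the minimizer of Lemma 4.1 at a large value, mollify, and normalize. Note that $H\le(\lambda(V)+1)/V$.

Let $u(x,t)=\log\psi(x/\sqrt t)$. Define a law $Q$ for $(X_t)_{t\ge1/2}$ as follows: $\sqrt2X_{1/2}$ has density $\psi^2\gamma$, and
$$dX_t=\nabla u(X_t,t)\,dt+dW_t.$$
The process $e^{-s/2}X_{e^s}$ is then a unit diffusion with drift $\frac12\nabla\log(\psi^2\gamma)$, started from its stationary law. So under $Q$, the vector $X_t/\sqrt t$ has density $\psi^2\gamma$, and the density of $X_t$ is at most $H/t$. By Girsanov's theorem, the relative entropy of $Q$ with respect to Brownian motion, on $[1/2,t]$, is at most
$$\mathcal E(\psi)\log t+C_\varepsilon. \tag{10}$$

By Itô's formula, the likelihood ratio on $[t,t+m]$, given $X_t$, is
$$\exp\Big(u(X_{t+m},t+m)-u(X_t,t)-\int_t^{t+m}\big(\partial_tu+\tfrac12\Delta u+\tfrac12\|\nabla u\|^2\big)(X_{t'},t')\,dt'\Big).$$
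Here $\|\nabla u\|\le C_\varepsilon/\sqrt t$ and $|\partial_tu|+|\Delta u|\le C_\varepsilon/t$. So under $Q$, the density of $(X_t,\,X_{t+m}-X_t)$ at $(x,v)$ is at most
$$\frac Ht\cdot\frac{e^{-\|v\|^2/(2m)}}{2\pi m}\cdot\exp\Big(C_\varepsilon\frac{1+\|v\|}{\sqrt t}\Big).$$

Let $t_b=\frac12+bm$, and let $F_b$ be the cost of $S_{bm+1},\dots,S_{(b+1)m}$, with $S_j=\emptyset$ for $j>n$. Integrating first over $x$ and then over $v$,
$$\mathbb E_QF_b(X_{t_b},X_{t_{b+1}})\le\frac{Hma_m}{t_b}\Big(1+\frac{C_\varepsilon}{\sqrt{t_b}}\Big).$$
The sum over $0\le b<\lceil n/m\rceil$ is at most $Ha_m\log n+C_\varepsilon$. The probability of avoiding all the sets is $\mathbb E\exp\big(-\sum_bF_b(X_{t_b},X_{t_{b+1}})\big)$. Thus (2) and (10) give
$$-\log p_n(V)\le\big(\mathcal E(\psi)+Ha_m\big)\log n+C_\varepsilon\le\big(\lambda(V)+C\varepsilon\big)\log n+C_\varepsilon.$$
Rescaling $\varepsilon$ finishes the proof of Theorem 2. ∎

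## 6 The Overall Algorithm and Proof of Theorem 1(a)

Let $q(\zeta)\propto(1+\|\zeta\|)^{-d-1}$ be a probability density. To *probe around $a$* at time $t$, draw $\zeta\sim q$, aim at $c_t=a+\zeta$, and set $\omega_t=\mathbf 1\{x_t\in\mathcal S_t\}/(Vq(\zeta))$. Averaging over $\zeta$ alone,
$$\mathbb E_\zeta\,\omega_t=1,\qquad\mathbb E_\zeta\,\omega_t^2\le C(1+\|x_t-a\|)^{d+1}. \tag{11}$$
The weight vanishes when the state is unseen, so the learner can compute all the weighted terms below.

For constants $R$ and $C_1$, fixed in the proof, let
$$L=\lceil C_1\tau^{d+1}\rceil,\qquad N=\Big\lfloor\frac L{\sqrt{C_1}\,g}\Big\rfloor,\qquad M=\Big\lfloor\frac T{4L}\Big\rfloor,\qquad T_0=\lfloor T/2\rfloor-1.$$

> **Algorithm 2: Learning with a steerable camera.**
>
> 1. *Warm-up.* Probe around $0$ at times $1,\dots,T_0+1$. Let $A_0$ be the Frobenius projection onto $\mathcal A_\tau$ of
> $$\Big(\sum_{t\le T_0}\omega_t\omega_{t+1}x_{t+1}x_t^\top\Big)\Big(\sum_{t\le T_0}\omega_tx_tx_t^\top\Big)^{-1}.$$
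> Put $\Gamma^\circ=\Gamma(A_0)$.
> 2. *Tracking.* Run $M$ episodes of $2L$ steps each. An episode is cut off if its time runs out, and idles if it finishes early. It begins with Search$(A_0,0,L)$, which stops at a time $t_1$. Then, for $i=1,\dots,N$:
>    - Probe around $A_0x_{t_i}$ at time $t_i+1$.
>    - If $\|(\Gamma^\circ)^{-1/2}x_{t_i}\|\le R$, record the pair $(x,r)=\big(x_{t_i},\ \omega_{t_i+1}(x_{t_i+1}-A_0x_{t_i})\big)$.
>    - If $i<N$, let $t_{i+1}$ be the time at which Search$(A_0,x_{t_i},1)$, started at $t_i$, stops.
> 3. Return $\widehat A=A_0+(\sum rx^\top)(\sum xx^\top)^{-1}$, with sums over all recorded pairs.

Each probe occupies the one step that the next search skips. Inverses of singular matrices are read as pseudoinverses. A step costs one draw from an explicit radial density and $O(1)$ operations on $d\times d$ matrices.

The warm-up is analyzed in Appendix B:

**Lemma 6.1.** *If $T\ge C\tau^{d+3}$, then with probability at least $0.999$, $\|A_0-A_*\|_F^2\le C\tau^{d+3}/T$.*

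*Proof of Theorem 1(a).* Let $\Delta_0=A_*-A_0$. On the event of Lemma 6.1, the burn-in condition makes $\|\Delta_0\|_F$ smaller than any prescribed inverse polynomial in $\tau$. For a state $x$, write $v=(\Gamma^\circ)^{-1/2}x$.

**An ideal episode.** Fix $A_0$. Consider an episode that starts at time $0$ from state $0$, has system matrix $A_0$, and is never cut off. All its searches are matched.

Conditionally on their durations $\nu_1,\nu_2,\dots$, we have
$$x_{t_i}=\sum_{j\le i}A_0^{t_i-t_j}\,\Gamma_{\nu_j}(A_0)^{1/2}z^{(j)},$$
where the $z^{(j)}$ are independent and satisfy the conclusions of Lemma 4.3. Moreover,
$$\sum_{j\le i}A_0^{t_i-t_j}\Gamma_{\nu_j}(A_0)\big(A_0^{t_i-t_j}\big)^\top=\Gamma_{t_i}(A_0).$$
By (1), this matrix lies between $\Gamma^\circ/2$ and $\Gamma^\circ$, because $t_i>L\ge\tau$. So $v_i=(\Gamma^\circ)^{-1/2}x_{t_i}$ satisfies $\mathbb Ev_iv_i^\top\succeq cI$.

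Given the durations, each coordinate of $v_i$ is a sum of independent, symmetric, bounded terms, whose squared bounds add up to at most $C$. Hence $\mathbb E\|v_i\|^4\le C$. We can therefore fix $R$ and $c_1>0$, independently of $C_1$, so that
$$\mathbb E\big[v_iv_i^\top\mathbf 1\{\|v_i\|\le R\}\big]\succeq c_1I. \tag{12}$$

Next we bound the durations. Since $h_n\ge c\tau^{-d}$ for $n>n_0$, Lemma 4.2 gives $\mathbb E[\nu_1-L]\le C\tau^d$. Each later search has $\mathbb E\nu\le Cg$:

- For $d\ge3$, this follows from $h_n\ge c\tau^{-d/2}$ for $n\geq 2$.
- For $d\le2$, use (8) up to time $\tau$. Beyond it, Lemma 4.2 gives $\mathbb P[\nu>n]\le C\tau^{-\ell}e^{-c(n-\tau)/\tau}$. So $\mathbb E\nu\le C\sum_{n\le\tau}n^{-\ell}\le Cg$.

By Markov's inequality, the ideal episode needs more than $2L$ steps with probability at most $C/\sqrt{C_1}$.

**The actual episodes.** Let $\Sigma_e=\sum vv^\top$, over the pairs recorded in episode $e$. Its trace is at most $R^2N$. Condition on the full history $\mathcal F_{e-1}$ before the episode, including its starting state $y_e$.

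The episode ignores its first $L$ states. We compare the law of the remaining states with the ideal one in two steps, using Pinsker's inequality:

- Replacing $y_e$ by $0$ changes the law by at most $\|A_*^Ly_e\|$ in total variation, because $\Gamma_L\succeq I$.
- Then replacing $A_*$ by $A_0$ changes it by at most $\sqrt{L\tau}\|\Delta_0\|_F$, because each step contributes at most $\tau\|\Delta_0\|_F^2/2$ to the relative entropy.

Together with (12), this gives
$$\mathbb E[\Sigma_e\mid\mathcal F_{e-1}]\succeq N(c_1-R^2\delta_e)I,\qquad\delta_e=\|A_*^Ly_e\|+\sqrt{L\tau}\|\Delta_0\|_F+C/\sqrt{C_1}.$$
We have $\mathbb E\|A_*^Ly_e\|\le e^{-L/(2\tau)}\sqrt{d\tau}$. Choose $C_1$ large, and then the burn-in constant large. By Markov's inequality and Lemma 6.1, with probability at least $0.998$, the warm-up succeeds and the average of the $\delta_e$ is at most $c_1/(4R^2)$.

The martingale $\sum_e(\Sigma_e-\mathbb E[\Sigma_e\mid\mathcal F_{e-1}])$ has expected squared Frobenius norm at most $MR^4N^2$. Since $M$ exceeds a large constant, with probability at least $0.997$ we also have
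$$\Sigma:=\sum_e\Sigma_e\succeq\frac{c_1}2NM\,I. \tag{13}$$
Note that $NM\ge cT/g$. Every recorded state was seen and contributes at most $R^2$ to $\operatorname{tr}\Sigma$. So (13) implies $N_{\rm obs}\ge cT/g$.

**The error.** By the definition of $\widehat A$,
$$(\widehat A-A_*)(\Gamma^\circ)^{1/2}=Z\Sigma^{-1},\qquad Z=\sum(r-\Delta_0x)v^\top.$$
Whether a pair is recorded is decided before its probe. If the warm-up succeeds, every recorded $x$ has $\|\Delta_0x\|\le R\sqrt\tau\|\Delta_0\|_F\le1$. So by (11), given the history before the probe, $r$ has mean $\Delta_0x$ and second moment at most $C$.

Thus, given a successful warm-up, $Z$ is a sum of martingale differences with $\mathbb E\|Z\|_F^2\le CNM$. Markov's inequality and (13) give, with overall probability at least $0.99$,
$$\|\widehat A-A_*\|^2_{\Gamma^\circ}\le\frac C{NM}\le\frac{Cg}T.$$
Finally, $\|\Gamma-\Gamma^\circ\|_2\le\sum_{s\ge1}2s\rho^{2s-1}\|\Delta_0\|_2\le2\tau^2\|\Delta_0\|_2\le1$. Hence $\Gamma\preceq2\Gamma^\circ$, and the claim follows. ∎

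## 7 Information per Sighting and Proof of Theorem 1(b)

We first bound the number of sightings. We then show that this number bounds the information.

**Lemma 7.1.** *If $A_*/\rho$ is orthogonal and $T\ge\tau^d$, then every learner has $\mathbb EN_{\rm obs}\le C_\varepsilon\tau^{-\kappa+\varepsilon}T$.*

*Proof.* There is nothing to prove if $\kappa=0$. Let $\pi_n$ be the infimum of $\mathbb P[x_j\notin S_j\text{ for }1\le j\le n]$ over deterministic sets of volume at most $V$.

Fix the private randomness, and let the camera keep running after time $T$. After a sighting at time $t$, the sets that will be used until the next sighting are determined. Translating them by $-A_*^jx_t$, we see that the next $n$ steps are all misses with conditional probability at least $\pi_n$. For $n\le T$, at most $2T/n$ sightings in $[1,T]$ can be followed by $n$ misses. Hence
$$\mathbb EN_{\rm obs}\le\frac{2T}{n\pi_n}.$$

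**Case $d=2$.** We may assume $\varepsilon<1$ and $\tau\ge1/\varepsilon$. Take $n=\lfloor\varepsilon\tau\rfloor$. The process $A_*^{-j}x_j$ has independent Gaussian increments, with covariances $\rho^{-2j}I\succeq I$. So it is a standard Gaussian walk plus an independent process, on which we condition. The sets $A_*^{-j}S_j$ have area at most $\rho^{-2n}V\le e^{2\varepsilon}V$. By Theorem 2,
$$n\pi_n\ge n\,p_n(e^{2\varepsilon}V)\ge c_\varepsilon\tau^{1-\lambda(e^{2\varepsilon}V)-\varepsilon}.$$
The claim follows from the continuity of $\lambda$, after decreasing $\varepsilon$.

**Case $d\ge3$.** Take $n=\lfloor\tau^{d/2}\rfloor$. The linear map from $(x_1,\dots,x_n)$ to the noise sequence has norm at most $2$. So the trajectory has covariance at least $I/4$. We can therefore write $x_j=x_j'+\xi_j/2$, with i.i.d. standard Gaussians $\xi_j$ independent of $x'$.

Given $x'$, the events $\{x_j\in S_j\}$ are independent, and each has probability at most $1-c$. On this range $1-p\ge e^{-Cp}$, so Jensen's inequality gives
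$$\mathbb P[x_j\notin S_j\text{ for }1\le j\le n]\ge\exp\Big(-C\sum_{j\le n}\mathbb P[x_j\in S_j]\Big).$$
Here $\Gamma_j=\tau(1-\rho^{2j})I\succeq\bar jI/2$. So the sum is at most $C\sum_{j\le n}\bar j^{-d/2}\le C$, and $\pi_n\ge c$. ∎

For $d\ge2$, consider the scaled reflections
$$A(\theta)=\rho\,e^{\theta G}(I-2e_2e_2^\top)e^{-\theta G},\qquad G=e_2e_1^\top-e_1e_2^\top.$$
These matrices are symmetric, and they all have Gramian $\tau I$. Also,
$$\|A(\theta)-A(0)\|_\Gamma^2=8\rho^2\tau\sin^2\theta. \tag{14}$$

**Lemma 7.2.** *Fix $\varepsilon\in(0,1)$. Suppose a deterministic learner has $\mathbb EN_{\rm obs}\le\beta T$ under every $A(\theta)$. Then the laws of its observations under $A(0)$ and $A(\theta)$ are within total variation distance $C_\varepsilon|\theta|\sqrt{\tau T\beta^{1-\varepsilon}}$.*

Rotating the entire trajectory turns one of these systems into another. We apply that rotation only away from the frame, where the learner cannot notice it.

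*Proof.* Let $b:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ on $B(D)$, and equal to $0$ outside $B(D+1)$. Let $\Psi_c^\theta$ be the time-$\theta$ flow of the vector field $x\mapsto(1-b(x-c))Gx$. It is a diffeomorphism that fixes every point of $c+K$.

Under $A=A(\theta)$, define $\tilde x_t$ by $x_t=\Psi_{c_t}^\theta(\tilde x_t)$. Then $x_t\in\mathcal S_t$ if and only if $\tilde x_t\in\mathcal S_t$, and in that case the two points coincide. By induction, the observations and the centers are functions of $\tilde x$ that do not depend on $\theta$. So it suffices to compare the laws of $\tilde x$. Their densities are
$$f_\theta(\tilde x)=\prod_{t=1}^T\gamma(w_{t-1})\,\det\nabla\Psi_{c_t}^\theta(\tilde x_t),\qquad w_{t-1}=x_t-A(\theta)x_{t-1}.$$
For fixed $\tilde x$, this is positive and smooth in $\theta$.

Put $\eta_t=b(x_t-c_t)Gx_t$ and $\eta_0=0$. As a function of $x_t$, the field $\eta_t$ has divergence $\operatorname{div}\eta_t=\langle\nabla b(x_t-c_t),Gx_t\rangle$. At fixed $\tilde x$, we have $\partial_\theta x_t=Gx_t-\eta_t$ and $\partial_\theta A=GA-AG$. Therefore
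$$\partial_\theta w_{t-1}=Gw_{t-1}-\eta_t+A\eta_{t-1}.$$
By Liouville's formula, the logarithm of the $t$-th determinant has derivative $-\operatorname{div}\eta_t$. Since $G$ is antisymmetric,
$$\partial_\theta\log f_\theta=\sum_{t=1}^T\Big(\langle w_{t-1},\eta_t\rangle-\operatorname{div}\eta_t-\langle w_{t-1},A\eta_{t-1}\rangle\Big).$$

Gaussian integration by parts in $w_{t-1}$ shows that the summands are martingale differences. Both $\eta_t$ and its divergence vanish outside the event $E_t=\{\|x_t-c_t\|\le D+1\}$. By Hölder's inequality and Gaussian moment bounds, the Fisher information satisfies
$$\mathcal I(\theta)\le C\sum_t\mathbb E\big[(1+\|w_{t-1}\|^2)\|x_t\|^2\mathbf 1_{E_t}\big]\le C_\varepsilon\tau\sum_t\mathbb P[E_t]^{1-\varepsilon}.$$

It remains to compare being near the frame with being inside it. Condition on the past, and let $\mu=\|Ax_{t-1}-c_t\|$. Then $E_t$ has probability at most $C\exp(-\max\{0,\mu-D-1\}^2/2)$, while a sighting has probability at least $c\exp(-(\mu+D)^2/2)$. Hence
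$$\mathbb P[E_t\mid\text{past}]\le C_\varepsilon\,\mathbb P[x_t\in\mathcal S_t\mid\text{past}]^{1-\varepsilon}.$$
Apply Jensen's inequality over the past and over $t$, and decrease $\varepsilon$. We get $\mathcal I(\theta)\le C_\varepsilon\tau T\beta^{1-\varepsilon}$. Finally, $\int|\partial_\theta f_\theta|\le\sqrt{\mathcal I(\theta)}$, and integrating over $\theta$ proves the lemma. ∎

*Proof of Theorem 1(b).* The bound on sightings is Lemma 7.1. For the error, we use the two-point argument. If two parameters give observations within total variation distance $1/2$, then under one of them, any estimate errs by at least half their distance with probability at least $1/4$.

First compare $A=0$ with $A=(4dT)^{-1/2}I$. The relative entropy between the full trajectories is at most $1/8$, and the squared Frobenius distance is $1/(4T)$. Since $\Gamma\succeq I$, this gives the lower bound $c/T$.

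Now let $d\ge2$. Lemmas 7.1 and 7.2 apply for each value of the private randomness. So the total variation distance between the observations under $A(0)$ and $A(\theta)$, jointly with that randomness, is at most $C_\varepsilon|\theta|\sqrt{\tau^{1-\kappa+\varepsilon}T}$. Choose $\theta^2=c_\varepsilon\tau^{\kappa-1-\varepsilon}/T\le1$, so that this is at most $1/2$. By (14), the squared distance between the two matrices is at least $c_\varepsilon\tau^{\kappa-\varepsilon}/T$. ∎

## 8 Conclusion and Future Work

We determined how the size of a steerable frame controls the cost of slow mixing, and found a threshold at area $27\pi/4$ in the plane. Several questions remain open.

- At $V=27\pi/4$, our bounds are $c/T$ and $C\log\tau/T$. Is the logarithm needed? A quantitative form of Lemma 5.1 might decide this.
- How short can the burn-in be? In particular, can a camera lock on to a system with $\|A_*\|_2=1$ while it is still learning it?
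- Does a similar threshold exist for high-dimensional systems with exactly two slow modes? There we expect the shape of the frame to matter.
- Our camera can jump arbitrarily far in one step. How does the threshold change when its speed is bounded?

## A Proof of Lemma 4.3

Symmetry and boundedness hold because the process $(z_j)$ is symmetric, and $k$ is even with compact support. For the covariance, we show that the density of $z_n$, given $\nu=n$, is at least $ck(z)$.

Let $s_m=\sum_{j=1}^m1/\bar j$. Define $n=m_0>m_1>\dots>m_J=0$ by taking $m_{i+1}$ to be the largest index with $s_{m_i}-s_{m_{i+1}}\ge1$. Each of these differences is at most $2$. Put $z_0=0$ and $B_0=0$. By (7),
$$z_{m_i}=H_iz_{m_{i+1}}+\xi_i,\qquad\|H_i\|_2\le e^{-1/2},$$
where $\xi_i\sim\mathcal N(0,I-H_iH_i^\top)$ is independent of the history up to step $m_{i+1}$.

By (5), $1-h_jk\ge e^{-C/\bar j}$ everywhere. Hence $\mathbb P[\nu\ge n]\ge e^{-C(i+1)}\,\mathbb P[\nu>m_{i+1}]$. The event $\{\nu>m_{i+1}\}$ contains $\{\nu\ge n\}$ and is independent of $\xi_i$. So
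$$\mathbb P\big[\|\xi_i\|>u\mid\nu\ge n\big]\le e^{C(i+1)}\,\mathbb P[\|\xi_i\|>u].$$
Integrating the Gaussian tail gives $\mathbb E[\|\xi_i\|\mid\nu\ge n]\le C\sqrt{i+1}$. Unrolling the recursion,
$$\mathbb E\big[\|z_{m_1}\|\mid\nu\ge n\big]\le C\sum_{i\ge1}e^{-(i-1)/2}\sqrt{i+1}=:C'.$$
Therefore the event $E=\{\nu>m_1,\ \|z_{m_1}\|\le2C'\}$ has probability at least $\mathbb P[\nu\ge n]/2$.

Given any history up to step $m_1$ in $E$, the vector $z_n$ is Gaussian, with bounded mean and covariance between $I/2$ and $I$. So its density is at least $c$ on the support of $k$. Also, whatever the trajectory, the search continues from step $m_1$ to step $n$ with probability at least $c$. Hence
$$\mathbb P[\nu=n,\ z_n\in dz]\ge c\,h_nk(z)\,\mathbb P[\nu\ge n]\,dz.$$
On the other hand, $\mathbb P[\nu=n]\le h_n\|k\|_\infty\mathbb P[\nu\ge n]$. Dividing proves the claim. ∎

## B Proof of Lemma 6.1

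Let $\widehat Y=\sum_{t\le T_0}\omega_t\omega_{t+1}x_{t+1}x_t^\top$ and $\widehat X=\sum_{t\le T_0}\omega_tx_tx_t^\top$. Let $Y$ and $X$ be the same sums with all weights replaced by one.

Given the trajectory, the weights are independent with mean one. So the summands of $\widehat Y-Y$ and $\widehat X-X$ are centered, and nonadjacent summands are uncorrelated. Each $x_t$ is a centered Gaussian with covariance at most $\tau I$. By (11),
$$\mathbb E\|\widehat Y-Y\|_F^2+\mathbb E\|\widehat X-X\|_F^2\le CT\tau^{d+3}.$$
Next, $Y-A_*X=\sum_{t\le T_0}w_tx_t^\top$ is a martingale, with expected squared Frobenius norm at most $CT\tau$. Finally,
$$X\succeq\sum_{t=0}^{T_0-1}\big(w_tw_t^\top+A_*x_tw_t^\top+w_tx_t^\top A_*^\top\big).$$
The right side is $T_0I$ plus a martingale that obeys the same bound $CT\tau$.

By Markov's inequality and $T\ge C\tau^{d+3}$, with probability at least $0.999$,
$$\widehat X\succeq\frac{T_0}2I\qquad\text{and}\qquad\|\widehat Y-A_*\widehat X\|_F^2\le CT\tau^{d+3}.$$
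On this event, $\|\widehat Y\widehat X^{-1}-A_*\|_F^2\le C\tau^{d+3}/T$. The set $\mathcal A_\tau$ is convex and contains $A_*$, so projecting onto it does not increase the error. ∎
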